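# A Short Proof of the Combined Exponential and Polynomial Decay Estimate for Extremum Seeking: An Integration-by-Parts Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short, self-contained proof of the combined decay estimate of Grushkovskaya and Eisa for extremum seeking (ES) systems that excite Lie brackets of several orders at once. The proof has two steps: (i) one integration-by-parts identity, applied repeatedly, turns the ES system into a small perturbation of its Lie bracket system; and (ii) a scalar comparison bounds the perturbed motion for all time. No Chen–Fliess series, iterated integrals, or sampling arguments are needed. Under the original hypotheses, the proof also reaches the limiting decay rates and gives a residual error of the optimal order in the dither frequency.

## I. Introduction

Consider the control-affine system

$$\dot x=\sum_i g_i(J(x))\,u_i^\omega(t),$$

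in which the cost $J$ enters only through its measured values and the dithers $u_i^\omega$ oscillate at multiples of a large frequency $\omega$. In Lie bracket ES, the functions $g_i$ and the dithers are selected so that the averaged motion approaches a minimizer $x^*$ of $J$.

First-order brackets lead to gradient dynamics [1], whose decay near a flat minimum is only polynomial [2]. Higher-order approximations were developed in [3] and used in [4], [5] to recover exponential decay; a discrete-time counterpart is given in [6]. Grushkovskaya and Eisa [7] superposed brackets of several odd orders. Their main result, [7, Theorem 2], bounds the ES trajectories by a single function that captures both the polynomial decay far from $x^*$ and the exponential decay near it.

**Motivation & Contribution.** The only proof of this theorem that we know is the one in [7]. It starts from the Chen–Fliess expansion over one period, relying on [5, Theorem 1] for the values of the iterated integrals and on non-resonance for the mixed terms. It then solves a discrete Lyapunov inequality with auxiliary rates outside a neighborhood of $x^*$. That neighborhood and the times between samples are handled as in [2], [5].

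We replace the expansion and all its iterated integrals by one identity (Lemma 2), and the whole sampled analysis by one comparison (Lemma 1). Both lemmas are proved in full, and only calculus and the basic existence theory of differential equations are used. The conclusion is slightly stronger than in [7]: the rates of the Lie bracket system are attained without loss, and the error is quantified.

The design and the form of the estimate are due to [5], [7], and our tools are classical. Repeated integration by parts for highly oscillatory systems goes back to Kurzweil and Jarník [8] and Liu [9], and is used for ES in [1]. It amounts to a near-identity change of variables; see [10] for such changes in ES and [11] for averaging recursions indexed by words. The cancellation below is a form of the parity argument familiar from reversible systems, and Lemma 1 uses the standard first-contact argument for differential inequalities [12]. Our contribution is to arrange these tools so that every resonant term can be read off directly.

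## II. Problem Statement and Main Idea

Let $D\subset\mathbb R$ be open, $J:D\to\mathbb R$, $q\in\mathbb N\cup\{0\}$, and $N_k:=2k+1$. The ES system of [7] is

$$\dot x=\sum_{k=0}^q\omega^{\frac{N_k}{N_k+1}}\Big(c_{1k}\cos(\kappa_k\omega t)-\gamma_{N_k}c_{2k}J(x)\sin(N_k\kappa_k\omega t)\Big),\tag{1}$$

where $\gamma_{N_k}>0$, $\kappa_k\in\mathbb N$, and

$$c_{1k}^{N_k}c_{2k}=(-1)^k(2\kappa_k)^{N_k}N_k!.\tag{2}$$

Its Lie bracket system is

$$\dot{\bar x}=-F(\bar x),\qquad F:=\sum_{k=0}^q\gamma_{N_k}J^{(N_k)}.\tag{3}$$

We write $B_\delta(x^*)$ for the closed ball. Thus $B_\delta(x^*)\subset D$ leaves room for the dither oscillations. This is the condition stated in [5] and used in [7], where the ball is placed in the interior of a compact subset of $D$.

The main idea is to write *every* dither as a sine, using the phases

$$a_k:=\frac\pi2-\kappa_k\omega t,\qquad b_k:=N_k\kappa_k\omega t.$$

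Integrating a sine by parts gives a cosine multiplied by $\dot x$, which is again a sum of sines. The process can therefore be repeated until the phase becomes constant or the term becomes small. Phases such as $b_1+b_2-b_1-b_2$ are constant for every choice of frequencies, so no non-resonance condition can exclude them, and their coefficients may grow with $\omega$. Here they disappear because $\sin0=0$.

Up to a sign, only one chain of terms matters for each $k$. For example, if $k=1$, it is

$$J\sin b_1\ \to\ J'\sin(b_1+a_1)\ \to\ J''\sin(b_1+2a_1)\ \to\ J'''\sin\tfrac{3\pi}2 .$$

The three steps divide by the frequencies $3\kappa_1$, $2\kappa_1$, and $\kappa_1$, which explains the factorial in (2).

## III. Main Results

### A. Stability Properties of the Perturbed Lie Bracket System

We begin with the hypotheses of [7] on the cost.

**Assumption 1.** *$J\in C^{2q+1}(D;\mathbb R)$ has a unique minimizer $x^*\in D$. For $k=0,\dots,q$ and all $x\in D$,*

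$$J^{(N_k)}(x)(x-x^*)\ge\beta_{k1}|x-x^*|^{p_k+1},\qquad |J^{(N_k)}(x)|\le\beta_{k2}|x-x^*|^{p_k},$$

*with constants $p_k\ge1$ and $\beta_{k1},\beta_{k2}\ge0$, where not all $\beta_{k1}$ vanish.*

For $z\ge0$, put

$$\varphi(z):=\sum_{k=0}^q\gamma_{N_k}\beta_{k1}z^{p_k}.$$

After collecting equal powers, let $\lambda^*z^{p^*}$ and $\hat\lambda z^{\hat p}$ be the nonzero terms of $\varphi$ of lowest and highest degree. These are the constants $\lambda^*,p^*,\hat\lambda,\hat p$ of [7]. The function $\varphi$ is increasing, and Assumption 1 gives

$$\operatorname{sign}(x-x^*)F(x)\ge\varphi(|x-x^*|),\qquad\varphi(r+s)\ge\varphi(r)+\varphi(s)\quad(r,s\ge0).\tag{4}$$

The next lemma allows both the state and the velocity in (3) to be perturbed by at most $d$.

**Lemma 1.** *Let Assumption 1 hold and $B_\Delta(x^*)\subset D$. Let $d\ge0$ and $s>0$ satisfy $\varphi(s)>d$, and let $r\in C^1([0,\infty))$ satisfy*

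$$\dot r\ge-\varphi(r),\qquad0\le r<\Delta-s-2d.$$

*Suppose that $x:[0,t_+)\to D$ and $h:[0,t_+)\to\mathbb R$ are of class $C^1$, that $|x(0)-x^*|\le r(0)$, and that*

$$|h|\le d,\qquad|\dot x-\dot h+F(x)|\le d\qquad\text{whenever }x(t)\in B_\Delta(x^*).\tag{5}$$

*Then $|x(t)-x^*|\le r(t)+s+2d$ on $[0,t_+)$.*

*Proof.* Put $y:=x-x^*-h$. It suffices to show that the inequalities

$$|x-x^*|<\Delta,\qquad|y|<r+s+d,$$

which hold at $t=0$, never fail. Suppose that $t_1>0$ is the first time at which one of them does. At $t_1$ we have $x\in B_\Delta(x^*)$, so $|x-x^*|\le|y|+d\le r+s+2d<\Delta$. Hence it is the second inequality that fails, and $|y|=r+s+d$. Consequently, $x-x^*=y+h$ has the sign of $y$ and modulus at least $r+s$. By (4) and (5), at $t_1$,

$$\frac{\mathrm d}{\mathrm dt}|y|\le-\varphi(r+s)+d\le-\varphi(r)-\varphi(s)+d<\dot r .$$

This is impossible, since $|y|-r$ reaches the value $s+d$ from below at $t_1$. ∎

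### B. Extremum Seeking System

We now show that the solutions of (1) satisfy (5) with a small $d$. The frequencies obey the non-resonance condition of [7].

**Assumption 2.** *If integers $\mu_k,\nu_k$ satisfy $\sum_{k=0}^q(|\mu_k|+|\nu_k|)\le2q+2$ and $\sum_{k=0}^q(\mu_k+N_k\nu_k)\kappa_k=0$, then $\mu_k=-N_k\nu_k$ for every $k$.*

For $\omega\ge1$, set

$$M:=2q+2,\qquad\varepsilon_k:=\omega^{-\frac1{N_k+1}},\qquad\eta:=\omega^{-\frac1M},$$

so that $\varepsilon_k\le\eta\le1$.

**Lemma 2.** *Let Assumption 2 hold, $J\in C^{M}(D;\mathbb R)$, and $B_\Delta(x^*)\subset D$. There is a $C>0$ such that, for every $\omega\ge1$, every solution of (1) satisfies (5) with $d=C\eta$ and some $C^1$ function $h$.*

*Proof.* Regard the $4(q+1)$ phases $\pm a_k,\pm b_k$ as letters, and assign to them the functions

$$f_{\pm a_k}:=\pm\tfrac12\varepsilon_kc_{1k},\qquad f_{\pm b_k}:=\mp\tfrac12\varepsilon_k\gamma_{N_k}c_{2k}J .$$

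Since $2\sin\alpha\cos\theta=\sin(\theta+\alpha)-\sin(\theta-\alpha)$, system (1) gives, for any $\theta$,

$$\dot x\cos\theta=\omega\sum_\alpha f_\alpha(x)\sin(\theta+\alpha),\tag{6}$$

where $\alpha$ runs over all letters.

A word $w=(\alpha_1,\dots,\alpha_\ell)$ has length $|w|=\ell$, phase $\theta_w:=\alpha_1+\dots+\alpha_\ell$, and integer frequency $n_w:=\dot\theta_w/\omega$. Write $w\alpha$ for $w$ with the letter $\alpha$ appended. Starting from single letters, define recursively

$$f_{w\alpha}:=\frac{f_w'f_\alpha}{n_w}\qquad\text{if }n_w\ne0\text{ and }|w|\le M.\tag{7}$$

Let $\varepsilon_w$ be the product of the factors $\varepsilon_k$ over the letters of $w$. By induction, $f_w/\varepsilon_w$ is independent of $\omega$ and of class $C^{M+1-|w|}$.

Put $S_w:=\omega f_w(x)\sin\theta_w$. For $w$ as in (7), the product rule and (6) give the integration-by-parts identity

$$S_w=\dot h_w+\sum_\alpha S_{w\alpha},\qquad h_w:=-\frac{f_w(x)\cos\theta_w}{n_w}.\tag{8}$$

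Start from $\dot x=\sum_\alpha S_\alpha$, which is (6) with $\theta=0$, and apply (8) for as long as possible. This yields

$$\dot x=\dot h+\sum_{w\text{ terminal}}S_w,$$

where $h$ is the sum of the functions $h_w$ produced, and each terminal word has $|w|=M+1$ or $n_w=0$. The set of words involved is finite and independent of $\omega$. Hence $h=O(\eta)$ and $S_w=O(\omega\varepsilon_w)$, uniformly in $t$, $\omega\ge1$, and $x\in B_\Delta(x^*)$.

If $|w|=M+1$, then $\omega\varepsilon_w\le\omega\eta^{M+1}=\eta$, so $S_w=O(\eta)$.

Otherwise $|w|\le M$ and $n_w=0$. Counting the letters of $w$ with signs, write $\theta_w=\sum_k(\nu_kb_k-\mu_ka_k)$. Then $\sum_k(|\mu_k|+|\nu_k|)\le M$ and $\sum_k(\mu_k+N_k\nu_k)\kappa_k=n_w=0$. By Assumption 2, $\mu_k=-N_k\nu_k$ for all $k$. If every $\nu_k$ is zero, then $\theta_w=0$ and $S_w=0$.

Suppose instead that some $\nu_k$ is nonzero, with sign $\sigma$. Then $w$ contains a letter $\sigma b_k$ and $N_k$ letters $\sigma a_k$. Together they contribute the factor $\varepsilon_k^{N_k+1}=1/\omega$ to $\varepsilon_w$. If $w$ has any additional letter, then $S_w=O(\eta)$. If $w$ begins with $\sigma a_k$, then $S_w=0$, because $f_{\sigma a_k}'=0$. The only words left are

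$$w=(\sigma b_k,\underbrace{\sigma a_k,\dots,\sigma a_k}_{N_k}),\qquad\sigma=\pm1,\quad k=0,\dots,q.$$

Each of them occurs exactly once, since its proper prefixes have the nonzero frequencies $\sigma N_k\kappa_k,\ \sigma(N_k-1)\kappa_k,\dots,\sigma\kappa_k$. Its phase is $\sigma N_k\pi/2$, so $\sin\theta_w=\sigma(-1)^k$. By (7) and (2),

$$S_w=-\frac{\sigma\gamma_{N_k}}2\,\frac{c_{1k}^{N_k}c_{2k}}{(2\kappa_k)^{N_k}N_k!}\,J^{(N_k)}(x)\cdot\sigma(-1)^k=-\frac{\gamma_{N_k}}2J^{(N_k)}(x).$$

Summing over $\sigma$ and $k$ gives $\dot x-\dot h=-F(x)+O(\eta)$. ∎

The combined estimate follows by putting the two lemmas together.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold with $J\in C^{2q+2}(D;\mathbb R)$ and $p^*=1<\hat p$, and let $\delta>0$ satisfy $B_\delta(x^*)\subset D$. There are $C_\delta,\omega_\delta>0$ with the following property. For all $\omega\ge\omega_\delta$, $\lambda\in(0,\lambda^*]$, $\hat\lambda_0\in(0,\hat\lambda]$, and $r_0:=|x(0)-x^*|\le\delta$, the solution of (1) exists for all $t\ge0$ and satisfies*

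$$|x(t)-x^*|\le r_0e^{-\lambda t}\Big(1+\frac{\hat\lambda_0}{\lambda}r_0^{\hat p-1}\big(1-e^{-(\hat p-1)\lambda t}\big)\Big)^{-\frac1{\hat p-1}}+C_\delta\,\omega^{-\frac1{2q+2}}.\tag{9}$$

Given $\rho>0$, the last term is at most $\rho$ for $\omega\ge\bar\omega:=\max\{\omega_\delta,(C_\delta/\rho)^{2q+2}\}$. For $\lambda<\lambda^*$ and $\hat\lambda_0<\hat\lambda$, this is exactly [7, Theorem 2].

*Proof.* Let $r(t)$ be the first term on the right of (9). It solves the Bernoulli equation

$$\dot r=-\lambda r-\hat\lambda_0r^{\hat p},\qquad r(0)=r_0 .$$

Indeed, this is trivial for $r_0=0$, and otherwise $r^{1-\hat p}+\hat\lambda_0/\lambda$ is a constant multiple of $e^{(\hat p-1)\lambda t}$. Thus $0\le r\le\delta$ and $\dot r\ge-\varphi(r)$.

Fix $\Delta>\delta$ with $B_\Delta(x^*)\subset D$. Take $d=C\eta$ from Lemma 2 and set $s:=2d/\lambda^*$. Then

$$\varphi(s)\ge\lambda^*s>d,\qquad s+2d=C_\delta\eta,\quad\text{where }C_\delta:=2C(1+1/\lambda^*).$$

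Choose $\omega_\delta\ge1$ so that $C_\delta\eta<\Delta-\delta$ for $\omega\ge\omega_\delta$. Lemma 1 now gives (9) on the maximal interval of existence. In particular, the solution stays in the compact set $B_\Delta(x^*)$, so this interval is $[0,\infty)$. ∎

**Remark 1.** Lemma 1 with the same $r$, $h=0$, $d=0$, and $s\to0$ gives (9) for the solutions of (3), without the last term. This is [7, Theorem 1].

**Remark 2.** The exponent $1/(2q+2)$ in (9) cannot be improved. Take $x(0)=x^*$, so that $r\equiv0$ and $x(t)=x^*+O(\eta)$. Since $\varepsilon_k=o(\eta)$ for $k<q$, we have, uniformly in $t$ as $\omega\to\infty$,

$$\dot x=\omega\eta\big(c_{1q}\cos(\kappa_q\omega t)-\gamma_{N_q}c_{2q}J(x^*)\sin(N_q\kappa_q\omega t)+o(1)\big).$$

While $\kappa_q\omega t$ runs from $\pi/2$ to $3\pi/2$, the state therefore changes by $-(2c_{1q}/\kappa_q+o(1))\eta$, and $c_{1q}\ne0$ by (2).

Other choices of $r$ give the separate exponential and polynomial estimates of [7, Proposition 1 and Corollary 2].

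**Corollary 1.** *Keep the hypotheses of Theorem 1, but allow any $p^*$ and $\hat p$. Let $r$ solve $\dot r=-\lambda r^p$ with $r(0)=|x(0)-x^*|\le\delta$, where either $p=p^*$ and $0<\lambda\le\lambda^*$, or $p=\hat p$ and $0<\lambda\le\hat\lambda$. Then, as $\omega\to\infty$,*

$$|x(t)-x^*|\le r(t)+O(\eta^{1/p^*}),$$

*uniformly in $t\ge0$ and $x(0)$.*

*Proof.* Again $0\le r\le\delta$ and $\dot r\ge-\varphi(r)$. Apply Lemmas 1 and 2 as before, with $s:=(2d/\lambda^*)^{1/p^*}$. ∎

### C. Extension to the multi-variable case

For open $D\subset\mathbb R^n$, the design in [7] drives each coordinate $x_i$ by the right-hand side of (1), with its own parameters $\kappa_{ik},c_{1ik},c_{2ik}$ subject to (2). Assumption 2 is imposed jointly over all pairs $(i,k)$. In (3) and Assumption 1, the derivative $J^{(N_k)}$ becomes the vector $(\partial_{x_i}^{N_k}J)_{i=1}^n$, its product with $x-x^*$ becomes the inner product, and $|\cdot|$ becomes the Euclidean norm.

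**Proposition 1.** *With these replacements, Theorem 1 holds in $\mathbb R^n$.*

*Proof.* In Lemma 2, index the letters by $(i,k)$, multiply their functions by the basis vector $e_i$, and read $f_w'$ as the Jacobian matrix. The proof is unchanged, and each surviving word contributes $-\frac12\gamma_{N_k}\partial_{x_i}^{N_k}J\,e_i$.

In Lemma 1, only the comparison of the signs of $y$ and $z:=x-x^*$ uses the dimension. By Assumption 1, there is an $L$ such that $|F(x)|\le L|z|$ on $B_\Delta(x^*)$. At $t_1$, both $y$ and $z$ are nonzero and $|y-z|\le d$. Hence

$$\Big|\frac y{|y|}-\frac z{|z|}\Big|\le\frac{2d}{|z|},\qquad\text{and so}\qquad\frac{y^\top F(x)}{|y|}\ge\varphi(|z|)-2Ld .$$

Lemma 1 therefore holds provided that $\varphi(s)>(1+2L)d$. In the proof of Theorem 1, take $s:=2(1+L)d/\lambda^*$ and enlarge $C_\delta$ accordingly. ∎

## IV. Conclusion and Future Work

We have proved the combined decay estimate of [7] from the identity (8) and a first-contact argument. Writing all dithers as sines removes the unavoidable resonances, and the coefficient of each excited bracket is obtained from a product of frequencies. Because the argument runs in continuous time, it keeps the rates $\lambda^*$ and $\hat\lambda$ and gives the optimal error order $\omega^{-1/(2q+2)}$.

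We have not tried to optimize the constant $C_\delta$. The recursion (7) makes it computable from bounds on $J$ and its derivatives, which may help in selecting amplitudes and frequencies that reduce the residual oscillations.
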